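\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Gbar}{\overline{\mathcal{G}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Oracle-Efficient Private Learning with Public Data,\\ One Label at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Block, Bun, Desai, Shetty and Wu (2024) says that a function class of bounded Gaussian complexity can be learned privately and properly from polynomially many private samples, unlabeled public samples, and calls to an empirical risk minimization oracle. We give a one-page proof, using a different learner. It labels the public points one at a time with the exponential mechanism, scores each candidate label by the optimal \emph{value} of an oracle call, and then fits the labels by least squares. No stability property of minimizers is needed, and the only result quoted is the textbook uniform convergence bound. The proof gives pure differential privacy, needs no convexity, and uses fewer private samples and oracle calls. We also show that the original learner had to be changed, since it can fail on non-convex classes.
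\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits how much the output of a learner may depend on any one training example. The limitation can be fatal: thresholds on the line have VC dimension one, yet cannot be learned privately \citep{ALMM19}. Unlabeled public data removes this obstacle \citep{BNS13,ABM19}. One builds a finite cover of the class from the public points and selects a member privately. The cover, however, is exponentially large.

\citet{BBDSW24} asked whether an empirical risk minimization (ERM) oracle can replace this enumeration. Their main result is the following guarantee.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Every class $\cF$ of $[-1,1]$-valued functions with Gaussian complexity at most $\sqrt d$ has a differentially private learner that uses $\mathrm{poly}(d)$ private examples, unlabeled public examples and ERM calls. Its output lies in $\cF$, and has nearly optimal risk whenever the private feature distribution has bounded density with respect to the public one.
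\end{theorem}

Their argument tracks how far the minimizer of a randomly perturbed objective moves when one example changes. It requires an anti-concentration theorem for Gaussian processes, an averaging step to make the stability hold with high probability, an analysis of output noise, and a norm comparison proved by localization, chaining and fat-shattering estimates. This leads to the question: \emph{does one need to control the minimizer at all?}

One does not. However far the minimizer jumps, the minimum \emph{value} of an average of $n$ losses in $[0,1]$ moves by at most $1/n$. Such values are enough to choose good labels for the public points, one point after another. Privacy then follows from the sensitivity bound, and accuracy from a telescoping product. Section~\ref{sec:analysis} contains the entire proof.

The shorter proof also gives better bounds. The table compares them with the quantitative form of the original result \citep[Theorem 6]{BBDSW24}, omitting logarithmic factors.\footnote{Numbered references to that paper follow its arXiv version of February 2024.} Here $\alpha$ is the excess risk, $\lambda$ is the Lipschitz constant of the loss, and $1/\sigma$ bounds the density ratio.

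\begin{center}
\begin{tabular}{lcc}
\toprule
 & \citet{BBDSW24} & Theorem~\ref{thm:main}\\
\midrule
Privacy & $(\eps,\delta)$ & $(\eps,0)$\\
Loss & convex and Lipschitz & Lipschitz\\
Private samples & $d^5\lambda^{12}/(\eps^3\sigma^{12}\alpha^{14})$ & $d^2\lambda^4/(\eps\sigma^4\alpha^5)$\\
Public samples & $d\lambda^2/(\sigma\alpha)^2$ & $d\lambda^2/(\sigma\alpha)^2$\\
Oracle calls & $d^2\lambda^8/(\eps^2\sigma^8\alpha^8)$ & $d\lambda^3/(\sigma\alpha)^3$\\
\bottomrule
\end{tabular}
\end{center}

The formal statement in \citet[Theorem 2]{BBDSW24} attaches the guarantee to a particular averaging algorithm. We prove the whole guarantee, in the same model and with the same oracle, but not for that algorithm. There is a reason for this. The averaging algorithm ends by projecting a point of the convex hull of $\cF$ back onto $\cF$, which can destroy accuracy when $\cF$ is not convex. Appendix~\ref{app:averaging} gives a counterexample. The proof of Theorem~\ref{thm:main} does not use that appendix.

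\subsection{Related Work}

The ingredients of our learner are known. The contribution is to combine them through a score that the ERM oracle computes and that directly bounds the risk of the final predictor.

\paragraph{Private optimization by coordinates.}
Fixing one coordinate at a time, and scoring a prefix by its best completion, is the method of \citet{BMNS19} for private center points. It was used for halfspaces by \citet{KMST20} and developed into a general framework for realizable learning by \citet{KT26}. We borrow this method. In those works the coordinates are parameters or components of the hypothesis, and the aim is sample complexity. Our coordinates are predictions on public points, so finding a best completion is a single ERM call. Each coordinate is chosen by the exponential mechanism of \citet{MT07}.

\paragraph{Oracle-efficient private learning.}
Earlier learners perturb the objective. They cover classes with small separator sets \citep{NRW19}, discrete domains or Lipschitz parametric problems \citep{NRVW20}, and classes whose members are separated in $L^2$ \citep{BS25}. \citet{BBDSW24} also give two-call algorithms for convex classes and for binary classes. Their general argument builds on the Gaussian anti-concentration lemma of \citet{BDGR22}. We know of no other treatment of Theorem~\ref{thm:informal} for arbitrary real-valued classes.

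\paragraph{Learning from privately labeled public data.}
Labeling public points privately and then training on them is the teacher--student approach of \citet{PAEGT17} and \citet{BTT18}, where the labels come from a vote among teachers. Our last step, least squares on the public sample, is taken from \citet{BBDSW24}. So is the use of smoothness to transfer its error to the private distribution.

\section{Preliminaries}

We work in the model of \citet{BBDSW24}. Let $\cF$ be a class of functions from $\cX$ to $[-1,1]$. Let $\ell:[-1,1]^2\to[0,1]$ be $\lambda$-Lipschitz in its first argument, where $\lambda\ge1$ without loss of generality. The learner receives a private data set $\cD=((X_i,Y_i))_{i\le n}$ and public points $Z_1,\dots,Z_m\in\cX$.

\begin{definition}[Differential privacy]
A learner $\mathcal A$ is $(\eps,\delta)$-differentially private if
\[
\Prob(\mathcal A(\cD)\in S)\le e^{\eps}\,\Prob(\mathcal A(\cD')\in S)+\delta
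\]
for every event $S$, every choice of public points, and all $\cD,\cD'$ that differ in one example.
\end{definition}

Distributional assumptions enter only in the accuracy guarantee. There the private examples are drawn from $\nu$ and the public points from $\mu$, all independently. Put
\[
L(f)=\E_{(X,Y)\sim\nu}\,\ell(f(X),Y),\qquad L_\cD(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\]

\begin{definition}[Smoothness and learning]
For $\sigma\in(0,1]$, the distribution $\nu$ is $\sigma$-smooth with respect to $\mu$ if its marginal on $\cX$ has $\mu$-density at most $1/\sigma$. An $(\alpha,\beta)$-learner for $\nu$ returns $\hat f\in\cF$ such that $L(\hat f)\le\inf_{\cF}L+\alpha$ with probability at least $1-\beta$.
\end{definition}

The class is accessed through the oracle of \citet[Definition 4]{BBDSW24}.

\begin{definition}[ERM oracle]
Given finitely many points $x_i\in\cX$ and univariate losses $\ell_i$, the oracle returns a minimizer of $\sum_i\ell_i(f(x_i))$ over $f\in\cF$.
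\end{definition}

As in that work, minimizers are assumed to exist and questions of measurability are set aside. Evaluating the returned function at the $x_i$ gives the minimum value.

\begin{definition}[Gaussian complexity]
With $\xi_1,\dots,\xi_N$ independent standard Gaussians,
\[
\Gbar_N(\cF)=\sup_{x_1,\dots,x_N\in\cX}\ \E\sup_{f\in\cF}\frac1{\sqrt N}\sum_{i=1}^N\xi_if(x_i).
\]
\end{definition}

We quote one standard result. Let $\cH$ be a class of real functions, let $\phi$ take values in $[0,B]$ and be $\rho$-Lipschitz in its first argument, and let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$. Then with probability at least $1-\beta$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:uc}
\E\,\phi(h(X),Y)\le\frac1N\sum_{i=1}^N\phi(h(X_i),Y_i)+\frac{3\rho\,\Gbar_N(\cH)+B\sqrt{\log(1/\beta)}}{\sqrt N}.
\end{equation}
This is the Rademacher bound combined with the contraction lemma \citep[Theorem 3.3 and Lemma 5.7]{MRT18}. The constant comes from $2\sqrt{\pi/2}\le3$, since by Jensen's inequality a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.

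\paragraph{Notation.}
For $v\in\mathbb R^m$, let $\|v\|_m^2=\frac1m\sum_iv_i^2$. Inside this norm, a function stands for its vector of values at $Z_1,\dots,Z_m$. We write $y_{1:i}=(y_1,\dots,y_i)$, and $y_{1:0}=\varnothing$ is the empty sequence.

\section{An Algorithm for Differentially Private Learning}

The learner has two steps.
\begin{enumerate}
\item Choose labels $y_1,\dots,y_m$ for the public points in order, favoring labels that are close to the predictions of some function with small private loss.
\item Discard the private data and fit these labels by least squares over $\cF$.
\end{enumerate}
The labels lie in the grid $\Gamma=\{-1+(2j-1)/k:1\le j\le k\}$, which has $k$ points and comes within $1/k$ of every point of $[-1,1]$. For $0\le i\le m$, the score of a prefix $y_{1:i}\in\Gamma^i$ is
\begin{equation}\label{eq:score}
V_\cD(y_{1:i})=\min_{f\in\cF}\Big\{L_\cD(f)+\frac\eta m\sum_{j=1}^i\big(f(Z_j)-y_j\big)^2\Big\}.
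\end{equation}
In particular, $V_\cD(\varnothing)=\min_\cF L_\cD$. One oracle call computes a score. The call involves only $\ell$ on private points and the square loss on public points, with positive weights, which is the kind of query made in Algorithm~3 of \citet{BBDSW24}.

\begin{algorithm}[ht]
\caption{Private learning by sequential labeling}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} private data $\cD$, public points $Z_1,\dots,Z_m$, parameters $\eps,k,\eta$.
\State \textbf{Set} $\theta=\eps n/(2m)$.
\For{$i=1,\dots,m$}
\State \textbf{Sample} $y_i\in\Gamma$, taking the value $u$ with probability proportional to $e^{-\theta V_\cD(y_{1:i-1},u)}$.
\EndFor
\State \textbf{Output} $\hat f\in\argmin_{f\in\cF}\|f-y\|_m^2$, where $y=y_{1:m}$.
\end{algorithmic}
\end{algorithm}

The algorithm makes $km+1$ oracle calls, each on at most $n+m$ points. Its remaining work is polynomial in $k$, $m$ and $n$.

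\begin{theorem}\label{thm:main}
Suppose that $\sup_N\Gbar_N(\cF)\le\sqrt d$. Given $\eps,\alpha,\beta\in(0,1)$ and $\sigma\in(0,1]$, let
\[
k=\Big\lceil\frac{12\lambda}{\sigma\alpha}\Big\rceil,\qquad
\eta=\frac{k\lambda}{\sigma},\qquad
m=\Big\lceil k^2\big(3\sqrt d+\sqrt{\log(4/\beta)}\big)^2\Big\rceil,\qquad
n\ge\frac{8m^2\log k}{\eps\alpha}.
\]
Then Algorithm~\ref{alg:main} is $(\eps,0)$-differentially private, and it is an $(\alpha,\beta)$-learner for every $\nu$ that is $\sigma$-smooth with respect to $\mu$.
\end{theorem}

This gives $(\eps,\delta)$-privacy for every $\delta$, whether or not $\nu$ is smooth. Two hypotheses of the original theorem are absent: convexity of $\ell$, and the bound $\|f\|_{L^2(\mu)}\ge2/3$ for all $f\in\cF$.

\section{Analysis}\label{sec:analysis}

Given the private and public data, the algorithm produces the labels $y\in\Gamma^m$ with probability
\begin{equation}\label{eq:law}
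p_\cD(y)=\prod_{i=1}^m\frac{e^{-\theta V_\cD(y_{1:i})}}{\sum_{u\in\Gamma}e^{-\theta V_\cD(y_{1:i-1},u)}}.
\end{equation}
We read two facts off this formula: the labels are private, and their score is small. We then show that a small score implies a small risk.

\subsection{Privacy Analysis}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\eps,0)$-differentially private.
\end{lemma}

\begin{proof}
If $\cD$ and $\cD'$ differ in one example, then $|L_\cD-L_{\cD'}|\le1/n$ on $\cF$, so $|V_\cD-V_{\cD'}|\le1/n$ at every prefix. Each of the $m$ numerators and $m$ denominators in \eqref{eq:law} therefore changes by a factor of at most $e^{\theta/n}$. Hence $p_\cD(y)\le e^{2m\theta/n}p_{\cD'}(y)=e^\eps p_{\cD'}(y)$. The output is computed from $y$ and the public points alone.
\end{proof}

\subsection{Score Analysis}

\begin{lemma}\label{lem:score}
For any private and public data, with probability at least $1-\beta/4$,
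\[
V_\cD(y)\le\min_{\cF}L_\cD+\frac\eta{k^2}+\frac{m\log k+\log(4/\beta)}{\theta}.
\]
\end{lemma}

\begin{proof}
Let $f$ attain $V_\cD(y_{1:i-1})$, and let $u\in\Gamma$ be within $1/k$ of $f(Z_i)$. Using the same $f$ in \eqref{eq:score} gives
\[
V_\cD(y_{1:i-1},u)\le V_\cD(y_{1:i-1})+\frac{\eta}{mk^2}.
\]
Keep only this $u$ in the $i$th denominator of \eqref{eq:law}. The resulting product telescopes, so for every $y\in\Gamma^m$,
\[
p_\cD(y)\le\exp\Big(-\theta\Big[V_\cD(y)-V_\cD(\varnothing)-\frac\eta{k^2}\Big]\Big).
\]
Each $y$ that violates the claim thus has probability at most $k^{-m}\beta/4$, and there are at most $k^m$ of them.
\end{proof}

\subsection{Learning Guarantee and Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. For accuracy, note that $n\ge m$, so
\begin{equation}\label{eq:sizes}
\frac{3\Gbar_N(\cF)+\sqrt{\log(4/\beta)}}{\sqrt N}\le\frac1k\qquad\text{for }N\in\{m,n\}.
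\end{equation}
Apply \eqref{eq:uc} three times, each with failure probability $\beta/4$. On the private sample, take $\cH=\cF$ with $\phi=\ell$ and with $\phi=1-\ell$. On the public sample, take $\cH=\cF-\cF$ and the absolute value for $\phi$, so that $B=2$ and $\Gbar_m(\cH)\le2\Gbar_m(\cF)$. By \eqref{eq:sizes} and Cauchy--Schwarz, all $f,g\in\cF$ then satisfy
\begin{equation}\label{eq:good}
|L(f)-L_\cD(f)|\le\frac\lambda k,\qquad \E_\mu|f-g|\le\|f-g\|_m+\frac2k.
\end{equation}
With probability at least $1-\beta$, both \eqref{eq:good} and the bound of Lemma~\ref{lem:score} hold. Assume that they do.

Put $a=\lambda/(\sigma k)=\eta/k^2\le\alpha/12$, and let $\bar f\in\cF$ attain $V_\cD(y)$. Since $\hat f$ is at least as close to $y$ as $\bar f$ is, $\|\hat f-\bar f\|_m\le2\|\bar f-y\|_m$. Therefore
\begin{align*}
L(\hat f)&\le L(\bar f)+\frac\lambda\sigma\,\E_\mu|\hat f-\bar f|
&&\text{(Lipschitz loss, smoothness)}\\
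&\le L_\cD(\bar f)+\frac{2\lambda}\sigma\|\bar f-y\|_m+3a
&&\text{(by \eqref{eq:good})}\\
&\le L_\cD(\bar f)+\eta\|\bar f-y\|_m^2+4a
&&\text{(as $2t\le kt^2+1/k$)}\\
&=V_\cD(y)+4a.
\end{align*}
By \eqref{eq:sizes}, $\log(4/\beta)\le m\le m\log k$, so the last term in Lemma~\ref{lem:score} is at most $4m^2\log k/(\eps n)\le\alpha/2$. By \eqref{eq:good}, $\min_\cF L_\cD\le\inf_\cF L+a$. Altogether,
\[
L(\hat f)\le\inf_\cF L+6a+\frac\alpha2\le\inf_\cF L+\alpha.\qedhere
\]
\end{proof}

The bound $\sqrt d$ was used only to obtain \eqref{eq:sizes}. With $m$ and $n$ large enough, the same proof therefore covers every class with $\Gbar_N(\cF)=o(\sqrt N)$, which is the extension discussed in \citet[Appendix B.6]{BBDSW24}.

\appendix

\section{The Averaging Algorithm on Non-Convex Classes}\label{app:averaging}

This appendix explains why Theorem~\ref{thm:main} is not stated for Algorithm~2 of \citet{BBDSW24}. That algorithm has its own parameters $\eta,\gamma>0$ and $J,m\in\mathbb N$. It computes
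\[
\bar f_j\in\argmin_{f\in\cF}\Big\{L_\cD(f)+\frac\eta{\sqrt m}\sum_{i=1}^m\xi_i^{(j)}f(Z_i)\Big\},\qquad
\bar f=\frac1J\sum_{j=1}^J\bar f_j,
\]
and outputs $\hat f\in\argmin_{f\in\cF}\|f-\bar f-\gamma\zeta\|_m$. All the $\xi_i^{(j)}$ and $\zeta_i$ are independent standard Gaussians. (Using the total loss in place of $L_\cD$ only rescales $\eta$.)

Lemma~8 of that paper bounds $\|\hat f-\bar f\|_m$ by treating $\bar f$ as a candidate in the last minimization. This requires $\bar f\in\cF$, which can fail for an average. Retuning the parameters does not repair the argument.

\begin{proposition}\label{prop:counter}
Let $\ell(u,y)=|u-y|/2$, $\sigma=\eps=1/2$, $\alpha=1/50$ and $\delta=\beta<1/100$. There are two pairs $(\cF,\mu)$, both with $\sup_N\Gbar_N(\cF)\le\sqrt2$ and $\inf_\cF\|f\|_{L^2(\mu)}\ge2/3$, on which the averaging algorithm behaves as follows.
\begin{enumerate}
\item[(a)] On the first pair, there is a $\sigma$-smooth $\nu$ for which it is not an $(\alpha,\beta)$-learner for any $J\ge2$ and any $\eta,\gamma,m,n$.
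\item[(b)] On the second pair, if $J=1$ and it is both $(\eps,\delta)$-private and an $(\alpha,\beta)$-learner for all $\sigma$-smooth $\nu$, then $n=\Omega(1/\beta)$.
\end{enumerate}
\end{proposition}

Hence no choice of $\eta,\gamma,J,m$ in terms of $d,\lambda,\sigma,\eps,\delta,\alpha,\beta$ makes that algorithm succeed with $n$ polynomial in $\log(1/\beta)$ and $\log(1/\delta)$.

\begin{proof}[Proof of (a)]
Let $\mu$ be uniform on $\cX=\{1,2\}$, and let $s=1/20$. Writing a function as the pair of its values, take
\[
\cF=\{(-1,1),(1,1)\}\cup\{(t,1-s):|t|\le1\}.
\]
Every member has norm at least $(1-s)/\sqrt2>2/3$, and any class of $[-1,1]$-valued functions on at most two points has $\Gbar_N\le\sqrt2$. Let $\nu$ be the point mass at $(X,Y)=(2,1)$. Call a function \emph{bad} if $f(2)=1-s$. Its excess risk is then $s/2>\alpha$. We show that $\hat f$ is bad with probability at least $1/100$.

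Let $m_x$ count the public points equal to $x$. If $m_1\ge1$, the values $\bar f_j(1)$ are independent uniform signs. Since $J\ge2$, Chebyshev's inequality then gives $|\bar f(1)|\le1-s$ with probability at least $0.4$. The output minimizes $\sum_{x:\,m_x>0} m_x(f(x)-u_x)^2$, where $u_x=\bar f(x)+\gamma g_x/\sqrt{m_x}$ and the $g_x$ are standard Gaussians, independent of each other and of $\bar f$.

Suppose that $m\ge2$. The events
\[
m_1\ge m_2\ge1,\qquad |\bar f(1)|\le1-s,\qquad |g_1|\le1\ \text{ and }\ g_2\le-1
\]
occur together with probability at least $\frac14\cdot0.4\cdot0.1=1/100$. With $\tau=\gamma/\sqrt{m_2}$, they imply $1-|u_1|\ge s-\tau$ and $1-u_2\ge\tau$. The objective at the better of $(\pm1,1)$ then exceeds the objective at the best bad function by
\[
m_1(1-|u_1|)_+^2+m_2\big(2s(1-u_2)-s^2\big)\ge m_2\big((s-\tau)_+^2+2s\tau-s^2\big)>0.
\]
So $\hat f$ is bad.

Suppose that $m=1$. If $\gamma\le s$, the events $Z_1=1$, $|\bar f(1)|\le1-s$ and $|g_1|<1$ give $|u_1|<1$. If $\gamma>s$, the events $Z_1=2$ and $g_2\le-1$ give $u_2<1-s$. In either case the events force a bad output, and they occur together with probability above $1/100$.
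\end{proof}

\begin{proof}[Proof of (b)]
Let $\cX$ be a single point and let $\cF=\{2/3,\,5/6,\,1\}$. Now $\bar f$ minimizes $L_\cD(f)+\eta gf$, and $\hat f$ is the member of $\cF$ nearest to $\bar f+W$. Here $g$ is a standard Gaussian and $W$ is an independent centered Gaussian.

When every label is $1$, accuracy requires $\hat f=1$. This fails if $W<-1/12$, so by symmetry $\Prob(W<-1/12)=\Prob(W>1/12)\le\beta$. It also fails if $\eta g>1/2$ and $W\le0$, which forces $\eta\le1$.

If all labels of $\cD$ are $\pm1$, then $L_\cD$ is affine on $[-1,1]$. Thus $\bar f\ne5/6$ almost surely, and $\hat f=5/6$ with probability at most $\beta$. Now let $\cD'$ have $r\in\{1,2\}$ labels equal to $5/6$, where $n-r$ is even, and split the other labels equally between $1$ and $-1$. Up to an additive constant, $L_{\cD'}(f)=\frac r{2n}|f-5/6|$. On $\cD'$ the output is therefore $5/6$ whenever $|g|<1/(2n)$ and $|W|<1/12$.

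At most two changes turn $\cD'$ into a data set with labels $\pm1$, so privacy gives
\[
(1-2\beta)\,\Prob\big(|g|<1/(2n)\big)\le e^{2\eps}\beta+(1+e^\eps)\delta\le6\beta.
\]
The left side is $\Omega(1/n)$, which proves the claim.
\end{proof}

\end{document}
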